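\documentclass[10pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oo}{\mathcal{O}}
\newcommand{\ww}[1]{\widehat{#1}}
\newcommand{\wt}[1]{\widetilde{#1}}
\DeclareMathOperator{\intr}{int}
\DeclareMathOperator{\tr}{tr}

\title{Eigensets and controllability of almost every\\ bilinear control system with bounded controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study bilinear control systems in $\R^d$, $d\ge2$, with a fixed compact convex control range containing $0$ in its interior. For an open set of coefficient matrices of full Lebesgue measure, we prove that the system is controllable in $\R^d\setminus\{0\}$ if and only if it and its time reversal have eigensets with positive eigenvalue, and some eigenset of the system is a neighborhood of the origin. An equivalent condition involves only Floquet exponents. When the range is a rational polytope, this gives an algorithm that decides controllability for all rational matrices outside a closed null set. The main step is that, for almost every system, the chain control sets in projective space are the closures of the control sets with nonempty interior. The classical result of this kind assumes the inner pair condition. We show that this condition holds outside a proper algebraic set if there are at least two inputs, and that it can fail on an open set of single-input systems.
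\end{abstract}

\section{Introduction}
Let $d\ge2$ and $m\ge1$, and fix a compact convex set $U\subset\R^m$ with $0\in\intr U$. Each tuple $\theta=(A,B_1,\dots,B_m)$ of real $d\times d$ matrices defines a control system $\Sigma$,
\begin{equation}
\label{system}
\dot x=Ax+\sum_{i=1}^mu_iB_ix,\qquad u(t)\in U,
\end{equation}
and a projected system $\ww\Sigma$ on the projective space $\PP$ of $\R^d$. Viscovini \cite{V} showed that if $\ww\Sigma$ is accessible, then $\Sigma$ has an \emph{eigenset}: a compact set $D\not\subset\{0\}$ whose orbit at time $t$ is
$$\oo_t(D)=e^{tR}D,\qquad t>0.$$
We call $R$ the eigenvalue of $\Sigma$, and write $R^-$ for the eigenvalue of the time reversed system. Eigensets in discrete time were studied by Barnsley and Vince \cite{BaV}.

Here we show that these objects decide the controllability of almost every system. There is an open set of tuples $\theta$, with complement of Lebesgue measure zero, on which the following conditions are equivalent (Theorem \ref{mainTheorem}):
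\begin{itemize}
\item[(a)] $\Sigma$ is controllable in $\R^d\setminus\{0\}$;
\item[(b)] $R>0$, $R^->0$, and some eigenset of $\Sigma$ is a neighborhood of $0$;
\item[(c)] $\sup\lambda_1>0>\inf\lambda_d$, and $\inf(\lambda_j-\lambda_{j+1})=0$ for $j=1,\dots,d-1$.
\end{itemize}
In (c), $\lambda_1\ge\dots\ge\lambda_d$ are the Floquet exponents, and the bounds are taken over all periodic controls. For almost every system the answer, whether positive or negative, can be confirmed by a finite computation (Corollary \ref{algorithm}). The exceptional set cannot be omitted, even among accessible systems (Example \ref{exampleExceptional}).

The controllability of \eqref{system} is an old problem. It is understood in the plane \cite{ACKL}, and Jurdjevic and Kupka \cite{JK} found sufficient conditions for unrestricted controls. The radial part of the problem is governed by Floquet exponents, see Colonius and Kliemann \cite{CK} and Colonius, Santana and Setti \cite{CSS}, so the difficulty lies in $\ww\Sigma$. When the system group is ${\rm Sl}(d,\R)$, the theory of San Martin and Tonelli \cite{SMT} characterizes controllability by the flag type. Castelani et al.\ \cite{CCSV} expressed this as the absence of invariant cones in the exterior powers of $\R^d$. Such cones need not be strictly invariant. These criteria therefore do not tell whether a failure of controllability survives perturbation, leaves a gap between exponents, or can be detected with finite precision.

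Those are properties of the chain control sets, in whose definition small jumps are allowed. Colonius and Kliemann \cite{CK96,CK} proved that chain control sets are closures of control sets for all but countably many sizes of the control range, under a hypothesis called the inner pair condition. Da Silva and Kawan \cite{DK} and Ayala, Da Silva and San Martin \cite{ADS} reached such a conclusion on flag manifolds under other hypotheses. We prove it for almost every $\theta$, with no further assumption (Theorem \ref{chainTheorem}). In particular, almost every $\ww\Sigma$ is either controllable or has a trapping region. This resembles the alternative between ellipticity and uniform hyperbolicity for finite subsets of ${\rm Sl}(2,\R)$, see \cite{ABY}.

The obstacle is the presence of singular trajectories. Their generic properties are known for smooth vector fields (Chitour, Jean and Tr\'elat \cite{CJT}) and for smooth matrix functions in discrete time (Bochi and Gourmelon \cite{BG}). These results rest on transversality in a function space, and give no information about the finite dimensional family \eqref{system}. We use instead an argument of Bott \cite{Bott} on holomorphic vector fields. It shows that a degenerate singular trajectory forces a degenerate complex equilibrium, and equilibria can be excluded by counting dimensions. For $m\ge2$ this proves the inner pair condition outside an algebraic set. For $m=1$ that condition can fail on an open set (Example \ref{exampleInner}). In this case we move $A$ in the direction $[B_1,[B_1,A]]$ and apply Lebesgue's density theorem.

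Section \ref{preliminaries} fixes notation and states the results that we quote. Section \ref{mainResults} has four parts. Section \ref{sectionRegular} contains the algebraic argument, Section \ref{sectionEnlarging} compares a system with one of slightly larger control range, Section \ref{sectionChain} treats chain control sets, and Section \ref{sectionControllability} proves the criterion.

\section{Preliminaries}
\label{preliminaries}
Let $\Theta$ be the vector space of all tuples $\theta$. We write $B_0=A$,
$$M(v)=\sum_{i=0}^mv_iB_i\quad(v\in\C^{m+1}),\qquad A(u)=M(1,u),$$
and $\theta^\rho=(A,\rho B_1,\dots,\rho B_m)$ for $\rho>0$. Passing from $\theta$ to $\theta^\rho$ amounts to replacing $U$ by $\rho U$.

The set $\mathcal U$ of measurable controls $u:\R\to U$ is compact and connected in the weak* topology. The fundamental matrix $\varphi_u^t$ of \eqref{system} is continuous in $(t,u,\theta)$, see \cite[Chapter 4]{CK}. The system semigroup is $\mathcal S=\{\varphi_u^t;\ t\ge0,\ u\in\mathcal U\}$. For $J\subset\R$ we put $\oo_J(x)=\{\varphi_u^tx;\ t\in J,\ u\in\mathcal U\}$, with $\oo^+=\oo_{[0,\infty)}$ and $\oo^-=\oo_{(-\infty,0]}$. Orbits in $\PP$ carry a hat, and the distance in $\PP$ is the sine of the angle. The Floquet exponents of a $T$-periodic control $u$ are the numbers $T^{-1}\ln|\mu|$, where $\mu$ runs through the eigenvalues of $\varphi_u^T$, with multiplicity.

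Call $\theta$ \emph{full} if $B_0,\dots,B_m$ generate the Lie algebra $\mathfrak{gl}(d,\R)$. By Krener's theorem \cite[Chapter 8]{AS}, $\mathcal S$ then has interior points in ${\rm Gl}(d,\R)$. The systems on $\R^d\setminus\{0\}$, on the sphere and on $\PP$ are accessible, that is, all positive and negative orbits have interior points.

\begin{proposition}[{\cite[Section 3]{V}}]
\label{propEigenset}
If $\theta$ is full, then $\Sigma$ has an eigenset with eigenvalue
$$R=\sup\{\alpha;\ \varphi_u^tx=e^{t\alpha}x\text{ for some }t>0,\ u\in\mathcal U\},$$
where $x$ is any interior point of an invariant control set on the sphere.
\end{proposition}

The span of an eigenset is an invariant subspace, so it equals $\R^d$. Hence there is $c>0$ with
\begin{equation}
\label{growth}
c^{-1}e^{tR}\le\max_{u\in\mathcal U}\Vert\varphi_u^t\Vert\le ce^{tR},\qquad t\ge0,
\end{equation}
and all eigensets have the same eigenvalue. Proposition \ref{propEigenset} and \eqref{growth}, applied to $\theta$ and to $-\theta$, give
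\begin{equation}
\label{floquet}
R=\sup\lambda_1,\qquad R^-=-\inf\lambda_d.
\end{equation}

A \emph{control set} of $\ww\Sigma$ is a maximal set $C$ such that every $p\in C$ has a forward trajectory in $C$ and satisfies $C\subset\overline{\ww\oo^+(p)}$. An \emph{$(\epsilon,T)$-chain} from $p$ to $q$ is a sequence $p=p_0,\dots,p_n=q$, $n\ge1$, in which $p_{i+1}$ is within distance $\epsilon$ of a point of $\ww\oo_{[T,\infty)}(p_i)$. A \emph{chain control set} is a maximal set $E$ such that every point of $E$ has a complete trajectory in $E$, and any two points of $E$ are joined by $(\epsilon,T)$-chains for all $\epsilon,T>0$.

The next statement combines Selgrade's theorem \cite{Sel} with results of Colonius and Kliemann \cite[Section 5.2 and Theorems 3.1.5, 7.1.1, 7.1.2]{CK}.

\begin{proposition}
\label{propSelgrade}
Let $\theta$ be full.
\begin{enumerate}
\item There are $l\le d$ chain control sets $E_1,\dots,E_l$ in $\PP$. They are compact and disjoint, and every control set with nonempty interior lies in one of them.
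\item There is a continuous invariant splitting $\R^d=V_1(u)\oplus\dots\oplus V_l(u)$, $u\in\mathcal U$, such that $E_i$ is the set of directions in $\bigcup_uV_i(u)$. For some $c,\gamma>0$,
\begin{equation}
\label{separation}
\Vert\varphi_u^ty\Vert\le ce^{-\gamma t}\Vert\varphi_u^tx\Vert
\end{equation}
whenever $t\ge0$, $i<j$, and $x\in V_i(u)$, $y\in V_j(u)$ are unit vectors.
\item There is exactly one invariant control set in $\PP$. It is closed, has nonempty interior, and lies in every nonempty closed invariant set.
\end{enumerate}
\end{proposition}

Thus $l=1$ means that $\PP$ is a chain control set, and $l\ge2$ excludes controllability. A \emph{trapping region} is a nonempty open set $Q$ with $\overline Q\ne\PP$ and $\ww\oo_{[\tau,2\tau]}(\overline Q)\subset Q$ for some integer $\tau\ge1$. The following facts go back to Conley and to Sussmann \cite{Su}. We recall the proofs because the algorithm uses them.

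\begin{lemma}
\label{lemOpen}
Let $\theta$ be full. Then $l\ge2$ if and only if there is a trapping region. This property and the controllability of $\ww\Sigma$ both persist under small changes of $\theta$.
\end{lemma}
\begin{proof}
If $l\ge2$, there are $p,q\in\PP$, $\epsilon>0$ and an integer $\tau$ such that no $(\epsilon,\tau)$-chain goes from $p$ to $q$. The set $Q_0$ of endpoints of $(\epsilon,\tau)$-chains from $p$ misses $q$ and contains the $\epsilon$-neighborhood of $K=\ww\oo_{[\tau,\infty)}(Q_0)$. Cover $\overline K$ by finitely many rational balls with closures in $Q_0$. Their union is a trapping region. Conversely, $(\epsilon,\tau)$-chains with small $\epsilon$ cannot leave a trapping region. By compactness, a trapping region for $\theta$ is also one for nearby tuples.

By Krener's theorem there are $p_0\in\PP$ and $u_1,\dots,u_{d-1}\in U$ such that
$$(t_1,\dots,t_{d-1})\mapsto e^{t_{d-1}A(u_{d-1})}\cdots e^{t_1A(u_1)}p_0\in\PP$$
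has invertible derivative at some point with positive coordinates. The inverse function theorem gives open balls $W,W'$ with $W'\subset\ww\oo^+(p)$ for all $p\in W$ and all tuples near $\theta$. Such a system is controllable on $\PP$ if and only if finitely many $g_i\in\mathcal S$ satisfy
\begin{equation}
\label{cover}
\bigcup_ig_i^{-1}W=\bigcup_ig_iW'=\PP.
\end{equation}
This condition is open.
\end{proof}

\section{Main results}
\label{mainResults}
We first exclude a class of singular trajectories by an algebraic condition on $\theta$. We then use this to turn chains of one system into trajectories of a neighboring one.

\subsection{Regular systems}
\label{sectionRegular}
Put
$$H=[B_1,[B_1,A]]\quad\text{if }m=1,\qquad H=[B_1,B_2]\quad\text{if }m\ge2.$$
When a control $u$ is given, we write $\wt X(t)=(\varphi_u^t)^{-1}X\varphi_u^t$ for any matrix $X$.

\begin{definition}
A full tuple $\theta$ is \emph{regular} if, for every $T>0$, every bounded measurable $u:[0,T]\to\R^m$ and every $x\ne0$, the vectors
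$$\wt X(t)x,\qquad t\in[0,T],\quad X\in\{B_0,\dots,B_m,H,I\},$$
span $\R^d$.
\end{definition}

Regularity does not depend on $U$, and it passes from $\theta$ to $\theta^\rho$. It is a condition on infinitely many controls. The next lemma reduces it to a condition on constant complex ones. The differential form in its proof is adapted from Bott \cite{Bott}.

\begin{lemma}
\label{lemBott}
Let $V$ be a finite dimensional complex vector space, $L:\C^{m+1}\to{\rm End}(V)$ a linear map, and $W\subset\PP(V)$ a closed algebraic set. Suppose that an absolutely continuous curve $z:[0,T]\to V\setminus\{0\}$, $T>0$, satisfies $[z(t)]\in W$ and
$$\dot z(t)=L(v(t))z(t),\qquad v(t)\ne0,$$
for almost all $t$. Then there are $[z]\in W$ and $v\ne0$ with $L(v)z\in\C z$.
\end{lemma}
\begin{proof}
Let $X_v$ be the holomorphic vector field induced by $L(v)$ on $\PP(V)$. Suppose that no $X_v$ with $v\ne0$ has a zero on $W$.

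Among the irreducible closed sets $Z\subset W$ for which $J_Z=\{t;\ [z(t)]\in Z\}$ has positive measure, choose one of least dimension $n$. Let $f_1,\dots,f_k$ generate its homogeneous ideal. Almost every $t\in J_Z$ is a limit point of $J_Z$ at which the differential equation holds. At such a $t$, the linear system
\begin{equation}
\label{tangent}
df_j(z)\,L(v)z=0,\qquad j=1,\dots,k,
\end{equation}
with $z=z(t)$ has the nonzero solution $v=v(t)$. Having a nonzero solution is a closed algebraic condition on $[z]$, so it holds on all of $Z$ by the minimality of $n$. Solving \eqref{tangent} over the function field of $Z$, we get a rational map $[z]\mapsto[v(z)]$ from $Z$ to $\PP(\C^{m+1})$. Let $Z_0$ be the set of smooth points of $Z$ at which this map is defined. On $Z_0$ the vector $X_{v(z)}([z])$ is tangent to $Z$ and nonzero. In particular $n\ge1$.

Let $Y\subset Z\times\PP(\C^{m+1})$ be the closure of the graph. It is a compact variety of dimension $n$, contained in the open set $\Omega=\{([z],[v]);\ X_v([z])\ne0\}$. Fix Hermitian metrics on $V$ and $\PP(V)$, linear in the first variable, and put
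$$\omega=\partial\bar\partial\ln\Vert z\Vert^2,\qquad\mu=\frac{\langle L(v)z,z\rangle}{\Vert z\Vert^2},\qquad\beta(\zeta)=\mu\,\frac{\langle\zeta_1,X_v\rangle}{\Vert X_v\Vert^2}.$$
Here $\zeta_1$ is the component of the tangent vector $\zeta$ along $\PP(V)$. The last expression is unchanged when $z$ or $v$ is rescaled, so $\beta$ is a smooth $(1,0)$-form on $\Omega$.

Identify $Z_0$ with the graph over it, and choose local holomorphic representatives $z$ and $v$. Then $X=X_v$ is a holomorphic vector field without zeros on an open subset of $Z_0$, and $Xz=L(v)z+cz$ with $c$ holomorphic. Therefore
$$\iota_X\omega=\bar\partial\big(X\ln\Vert z\Vert^2\big)=\bar\partial(\mu+c)=\bar\partial\mu,\qquad\iota_X\bar\partial\beta=-\bar\partial\big(\beta(X)\big)=-\bar\partial\mu.$$
So $X$ annihilates $\omega+\bar\partial\beta$, and the top degree form $(\omega+\bar\partial\beta)^n$ vanishes on $Z_0$.

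On the other hand, $(\omega+\bar\partial\beta)^n=\omega^n+\bar\partial\eta$ for a smooth $(n,n-1)$-form $\eta$ on $\Omega$. On the smooth part of $Y$ we have $\bar\partial\eta=d\eta$. Stokes' theorem for analytic varieties \cite[Chapter 0, Section 2]{GH} gives $\int_Yd\eta=0$. Hence $\int_Y\omega^n=0$. This is a contradiction, since $\int_Y(\frac{i}{2\pi}\omega)^n=\deg Z>0$.
\end{proof}

\begin{proposition}
\label{propRegular}
The tuples that are not regular lie in a proper algebraic subset of $\Theta$.
\end{proposition}
\begin{proof}
The tuples that are not full form an algebraic set. To see that it is proper, take $B_0$ diagonal with nonzero trace and with the differences of its diagonal entries pairwise distinct, and let all entries of $B_1$ equal $1$. Polynomials in ${\rm ad}\,B_0$ applied to $B_1$ give all the elementary matrices $E_{ij}$, $i\ne j$, so this tuple is full.

Suppose that $\theta$ is full but not regular. Then there are $T,u,x$ and a row vector $\ell\ne0$ with $\ell\wt X(t)x=0$ for all $t$ and all $X\in\{B_0,\dots,B_m,H,I\}$. If $d=2$, taking $t=0$ shows that $x$ is a common eigenvector of the $B_i$, which contradicts fullness. So let $d\ge3$.

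The rank one matrix $N(t)=\varphi_u^t\,x\ell\,(\varphi_u^t)^{-1}$ satisfies $\dot N=[A(u),N]$, and $\tr(XN)=0$ for the above $X$. Apply Lemma \ref{lemBott} with $L(v)={\rm ad}\,M(v)$, where $W$ consists of the complex rank one matrices satisfying these trace conditions. We obtain nonzero complex $v,x,\ell$ such that $[M(v),x\ell]\in\C\,x\ell$. This means that
\begin{equation}
\label{equilibrium}
M(v)x\in\C x,\qquad\ell M(v)\in\C\ell,\qquad\ell x=0,\qquad\ell B_ix=0\quad(0\le i\le m),
\end{equation}
and in addition $\ell Hx=0$.

We count dimensions over $\C$. The pairs $([x],[\ell])$ with $\ell x=0$ form a variety of dimension $2d-3$. Fix $v,x,\ell$ and choose coordinates with $x=e_1$, $\ell=e_d^\top$. Complete $v$ to a basis $v,v^1,\dots,v^m$ of $\C^{m+1}$. Then \eqref{equilibrium} says that $2d-3$ entries of $M(v)$ vanish, together with one entry of each $M(v^i)$. It thus defines a linear space $\Lambda$ of complex tuples, of codimension $2d-3+m$.

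If $v_0=1$, the polynomial $\ell Hx$ is not identically zero on $\Lambda$. Indeed, $M(v),B_1,\dots,B_m$ can then be chosen independently. For $m=1$ we have $H=[B_1,[B_1,M(v)]]$, and the choice $M(v)=E_{22}$, $B_1=E_{21}+E_{d2}$ gives $\ell Hx=-2$. For $m\ge2$, the choice $B_1=E_{d2}$, $B_2=E_{21}$, with $M(v)$ and the remaining $B_i$, $i\ge3$, equal to zero, gives $\ell Hx=1$.

The points $[v]$ with $v_0\ne0$ form a variety of dimension $m$, and those with $v_0=0$ one of dimension $m-1$. In both cases the solutions $(\theta,[v],[x],[\ell])$ form a set of dimension at most $\dim\Theta-1$. Its projection to the space of tuples therefore lies in the zero set of a nonzero polynomial.
\end{proof}

\subsection{Enlarging the control range}
\label{sectionEnlarging}
Fix $\theta$ and $\rho>1$. We show that the extra room in $\rho U$ allows us to imitate a small additional term in the direction $H$. The variations are those behind the classical conditions of Kelley and Goh, see \cite[Chapter 20]{AS}. We need them uniformly over all measurable controls.

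\begin{lemma}
\label{lemVariation}
Let $T\in[1,2]$ and $u\in\mathcal U$. Let $\alpha,w_0,\dots,w_m$ be real functions on $[0,T]$, bounded by $2$ and with Lipschitz constant at most $1$, where $\alpha\ge0$ if $m=1$. Put $P(t)=\alpha(t)H+M(w(t))$. For small $\epsilon>0$, the system $\theta^\rho$ has a fundamental matrix $G$, at a time in $[1/2,4]$, such that
$$G=\varphi_u^T\Big(I+\epsilon\int_0^T\wt P(t)\,dt+o(\epsilon)\Big).$$
The bound on $\epsilon$ and the error are uniform in $T,u,\alpha,w$. For fixed $\epsilon,T,u$, the matrix $G$ is continuous in $(\alpha,w)$ for the uniform norm.
\end{lemma}
\begin{proof}
Since $U\subset\intr(\rho U)$, every $v$ close to $\{1\}\times U$ has the form $s(1,u')$ with $s\in[1/2,2]$ and $u'\in\rho U$. After a change of time, we may therefore add to $A(u(t))$ any combination of $B_0,\dots,B_m$ with uniformly small coefficients.

Divide $[0,T]$ into $\lceil\epsilon^{-1/4}\rceil$ intervals of equal length $h$. If $A(u(t))$ is replaced by $A(u(t))+\Delta(t)$, the fundamental matrix becomes $\varphi_u^tF(t)$, where $\dot F=\wt\Delta F$. On one of the intervals, $J=[t_0,t_0+h]$, the transition matrix of this last equation is
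\begin{equation}
\label{dyson}
I+\int_J\wt\Delta(t)\,dt+\iint_{s<t,\ s,t\in J}\wt\Delta(t)\wt\Delta(s)\,ds\,dt+O\big(h^3\Vert\Delta\Vert_\infty^3\big).
\end{equation}
It suffices to make it equal to $I+\epsilon h\wt P(t_0)+o(\epsilon h)$, because the product over all intervals then yields a Riemann sum for the integral. Below, $\alpha$ and $w$ denote the values at $t_0$. Note that for a fixed matrix $X$, the function $\wt X$ is Lipschitz, uniformly in $u$.

\emph{The case $m=1$.} The span of the functions $\sin(k\pi(t-t_0)/h)$, $1\le k\le d^2+1$, contains a function $\phi$ with
$$\int_J\phi\,\wt{[A,B_1]}\,dt=0,\qquad\int_J\phi^2\,dt=2h.$$
It satisfies $\phi=O(1)$ and $\dot\phi=O(1/h)$. Put $\sigma=\sqrt{\epsilon\alpha}\,\phi$ and add the term $\dot\sigma B_1+\epsilon M(w)$, whose coefficients are $O(\epsilon^{1/4})$. The substitution $x=e^{\sigma B_1}y$ is the identity at both ends of $J$. It turns the coefficient matrix into $e^{-\sigma B_1}(A(u)+\epsilon M(w))e^{\sigma B_1}=A(u)+\Delta$, where
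$$\Delta=\sigma[A,B_1]+\tfrac12\sigma^2H+\epsilon M(w)+O(\epsilon^{3/2}).$$
By the choice of $\phi$, the single integral in \eqref{dyson} is $\epsilon h\wt P(t_0)+O(\epsilon h^2+\epsilon^{3/2}h)$. The remaining terms are $O(\epsilon h^2)$.

\emph{The case $m\ge2$.} Consider real functions $\phi_1,\phi_2$ with
$$\phi_1+i\phi_2=\sum_{k\ne0}c_ke^{2\pi ik(t-t_0)/h},$$
the sum being finite, and put $a_{ij}=\iint_{s<t}\phi_i(t)\phi_j(s)\,ds\,dt$. Both functions have mean zero, so $a_{ij}=-a_{ji}$. Direct integration gives
$$a_{12}=-h^2\sum_k\frac{|c_k|^2}{4\pi k}.$$
Restrict $k$ to $\{-d^2,\dots,-1\}$ or to $\{1,\dots,d^2\}$. Each choice gives a real space of dimension $2d^2$ on which $a_{12}$ is a definite form. For each sign we can thus find $\phi_1,\phi_2=O(1)$ with
$$\int_J(\phi_1\wt B_1+\phi_2\wt B_2)\,dt=0,\qquad a_{12}=\pm h^2.$$
Take the pair corresponding to the sign of $\alpha$, and put
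$$\Delta=\sqrt{\epsilon|\alpha|/h}\,(\phi_1B_1+\phi_2B_2)+\epsilon M(w).$$
Its coefficients are $O(\epsilon^{3/8})$. The single integral in \eqref{dyson} is $\epsilon h\wt{M(w)}(t_0)+O(\epsilon h^2)$. Replacing $\wt B_i(t)$ by $\wt B_i(t_0)$ shows that the double integral is $\epsilon h\alpha\wt H(t_0)+O(\epsilon h^2+(\epsilon h)^{3/2})$. The remainder is $O((\epsilon h)^{3/2})$.

In both cases the oscillating functions are chosen once $\epsilon,T,u$ are given, and their amplitude tends to zero with $\alpha$. This gives the continuity of $G$.
\end{proof}

We write $\theta'\prec\theta''$ if there is $r>0$ with the following property. Whenever the projected system of $\theta'$ steers $p$ to $q$ in a time in $[1,2]$, that of $\theta''$ steers $p$ to every point within distance $r$ of $q$, in a time in $[1/2,4]$. Put $\kappa=1$ if $m=1$ and $\kappa=0$ if $m\ge2$, and let
$$\theta^\sharp=(\kappa H,0,\dots,0)\in\Theta.$$

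\begin{proposition}
\label{propCompare}
Let $\theta$ be regular and $\rho>1$. There is $\delta>0$ such that $\theta'\prec\theta^\rho$ whenever
$$\Vert\theta'-\theta-\epsilon\theta^\sharp\Vert\le\delta\epsilon\quad\text{for some }\epsilon\in(0,\delta].$$
\end{proposition}
\begin{proof}
Let $(T,u,x)\in[1,2]\times\mathcal U\times S^{d-1}$. All constants below are independent of this triple. Denote the matrices $B_0,\dots,B_m,H,I$ by $X_0,\dots,X_{m+2}$, and put $y_k(t)=\wt X_k(t)x$. By regularity, the matrix
$$\Gamma=\sum_k\int_0^Ty_k(t)y_k(t)^\top dt$$
is positive definite. It is continuous in the triple, so $\Gamma^{-1}$ is bounded by compactness. For $a\in\R^d$, the functions $c_k(t)=\langle y_k(t),\Gamma^{-1}a\rangle$ satisfy $\sum_k\int_0^Tc_ky_k\,dt=a$. Choose $\eta>0$ so that they are bounded by $1$, with Lipschitz constant at most $1$, when $\Vert a\Vert\le\eta$.

Apply Lemma \ref{lemVariation} with $w=(c_0,\dots,c_m)$ and $\alpha=\kappa+c_{m+1}$, and call the resulting matrix $G(a)$. With $b=\kappa\int_0^Ty_{m+1}\,dt$, we get
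$$\Big(1+\epsilon\int_0^Tc_{m+2}\,dt\Big)G(a)x=\varphi_u^T\big(x+\epsilon(b+a+e(a))\big),$$
where $e$ is continuous and tends to zero uniformly as $\epsilon\to0$. Take $\epsilon$ so small that $\Vert e\Vert\le\eta/2$. If $\Vert a'\Vert\le\eta/2$, the map $a\mapsto a'-e(a)$ has a fixed point in the ball $\Vert a\Vert\le\eta$, by Brouwer's theorem. Hence $\theta^\rho$ steers the direction of $x$ to that of every vector
\begin{equation}
\label{ball}
\varphi_u^T(x+\epsilon b+\epsilon a'),\qquad\Vert a'\Vert\le\eta/2.
\end{equation}

By variation of constants, the solution of the system $\theta'$ with control $u$ and initial value $x$ equals
$$\varphi_u^T\big(x+\epsilon b+O(\delta\epsilon+\epsilon^2)\big)$$
at time $T$. For small $\delta$ the error term is at most $\epsilon\eta/4$. The directions of the vectors \eqref{ball} then cover a ball around the direction of this solution, with radius a fixed multiple of $\epsilon$.
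\end{proof}

The \emph{inner pair condition} of \cite{CK96,CK} is the following. For $0<\rho<\rho'$, every complete trajectory $p(\cdot)$ of $\theta^\rho$ in a chain control set must enter, at some positive time, the interior of the positive orbit of $p(0)$ under $\theta^{\rho'}$.

\begin{corollary}
If $m\ge2$, the inner pair condition holds for every regular tuple and every $U$. In particular it holds outside a proper algebraic subset of $\Theta$.
\end{corollary}
\begin{proof}
Here $\theta^\sharp=0$, so Proposition \ref{propCompare} applied to $\theta^\rho$ gives $\theta^\rho\prec\theta^{\rho'}$.
\end{proof}

\subsection{Chain control sets}
\label{sectionChain}
For $m=1$, the balls in Proposition \ref{propCompare} need not contain $\theta$. However, they occupy a fixed proportion of every small ball around $\theta$, and this is enough.

\begin{theorem}
\label{chainTheorem}
For almost every $\theta\in\Theta$, the chain control sets of $\ww\Sigma$ are exactly the closures of its control sets with nonempty interior. If $m\ge2$ and $\theta$ is regular, this holds for $\theta^\rho$ for all but countably many $\rho>0$.
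\end{theorem}
\begin{proof}
Let $\mathcal B$ be a countable base of nonempty open subsets of $\PP$, and fix $W_1,W_2\in\mathcal B$. Let $\mathcal Q\subset\Theta$ be the set of tuples for which some chain control set meets both $W_1$ and $W_2$. Let $\mathcal P$ be the set of tuples for which there are $n\in\mathbb N$ and $W_i'\in\mathcal B$, $W_i'\subset W_i$, such that
$$q\in\ww\oo_{[1/2,n]}(p)\quad\text{for all }p,q\in W_1'\cup W_2'.$$
For fixed $n,W_1',W_2'$ this condition on $\theta$ is closed, because $\mathcal U$ is compact. So $\mathcal P$ is a Borel set. We shall prove that $\mathcal Q\setminus\mathcal P$ is null.

We first observe that
\begin{equation}
\label{implication}
\theta'\in\mathcal Q\ \text{ and }\ \theta'\prec\theta''\quad\Longrightarrow\quad\theta''\in\mathcal P.
\end{equation}
Indeed, let $r$ be as in the definition of $\prec$, and take $p_i\in W_i$ in one chain control set of $\theta'$. For each $i,j\in\{1,2\}$, choose an $(r/2,1)$-chain from $p_i$ to $p_j$, and subdivide it so that all times lie in $[1,2]$. If its endpoints are moved within small neighborhoods of $p_i$ and $p_j$, the jumps remain smaller than $r$. Every step is then realized exactly by $\theta''$, in a time in $[1/2,4]$. This proves \eqref{implication}.

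If $\theta\in\mathcal P$, then $\theta^\rho\in\mathcal P$ for all $\rho>1$. It follows that
$$\mathcal F=\{\theta\notin\mathcal P;\ \theta^\rho\in\mathcal P\text{ for all }\rho>1\}$$
is a Borel set that meets each ray $\{\theta^\rho;\ \rho>0\}$ at most once. By Fubini's theorem it is null.

Now let $\theta\in\mathcal Q\setminus(\mathcal P\cup\mathcal F)$ be regular, and choose $\rho>1$ with $\theta^\rho\notin\mathcal P$. By \eqref{implication} and Proposition \ref{propCompare}, $\mathcal Q$ misses the ball with center $\theta+\epsilon\theta^\sharp$ and radius $\delta\epsilon$, for every small $\epsilon$. If $m\ge2$ this is impossible, since the center is $\theta$. If $m=1$, it shows that $\theta$ is not a density point of $\mathcal Q$. Lebesgue's density theorem, which holds for arbitrary sets when outer measure is used, implies that these $\theta$ form a null set. Together with Proposition \ref{propRegular}, this proves that $\mathcal Q\setminus\mathcal P$ is null. For $m\ge2$ we have also shown that it meets each regular ray at most once.

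There are countably many pairs $W_1,W_2$. It therefore remains to prove the assertion for a full tuple that belongs to none of the sets $\mathcal Q\setminus\mathcal P$. For such a tuple, if a chain control set meets $W_1$ and $W_2$, then so does a control set with nonempty interior, namely the one containing $W_1'\cup W_2'$.

Let $E$ be a chain control set. First take $W_1=W_2$ meeting $E$ and no other chain control set. By Proposition \ref{propSelgrade}, the resulting control set $C$ lies in $E$. Next take $W_1\subset\intr C$ and any $W_2$ that meets $E$. The resulting control set meets $C$, so it equals $C$. Hence $C$ meets $W_2$, and $E=\overline C$. Finally, any control set with nonempty interior lies in some such $\overline C$. It then meets $C$ and coincides with it.
\end{proof}

\subsection{Controllability}
\label{sectionControllability}
We now describe the eigensets and the Floquet exponents in two cases: when $l\ge2$, and when $\ww\Sigma$ is controllable.

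\begin{lemma}
\label{lemSeparated}
Let $\theta$ be full. The directions of the nonzero points of any eigenset lie in $E_1$. If $l\ge2$, then no eigenset is a neighborhood of $0$, and $\inf(\lambda_j-\lambda_{j+1})>0$ for $j=\dim V_1$.
\end{lemma}
\begin{proof}
Let $D$ be an eigenset and $y\in D\setminus\{0\}$. Using $\oo_1(D)=e^RD$ repeatedly, we find a control $u$ such that $y_n=\varphi_u^{-n}y\in e^{-nR}D$ for all $n\in\mathbb N$. Decompose $y_n$ along the splitting at the shifted control $u(\cdot-n)$. The projections are uniformly bounded, so each component is $O(e^{-nR})$. Carry the components forward for time $n$. By \eqref{separation} and \eqref{growth}, the component of $y$ in $V_i(u)$ is $O(e^{-\gamma n})$ for $i\ge2$. Hence $y\in V_1(u)$.

If $l\ge2$, then $E_1\ne\PP$, so $D$ is not a neighborhood of $0$. For a $T$-periodic control, the spaces $V_i(u)$ are invariant under $\varphi_u^T$, and \eqref{separation} gives $\lambda_j-\lambda_{j+1}\ge\gamma$.
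\end{proof}

Parts 2 and 3 of the next lemma are essentially known, see \cite{CK,CSS} and \cite{SMT} respectively. We include short proofs.

\begin{lemma}
\label{lemControllable}
Suppose that $\theta$ is full and that $\ww\Sigma$ is controllable. Then:
\begin{enumerate}
\item every eigenset is a neighborhood of $0$;
\item $\Sigma$ is controllable in $\R^d\setminus\{0\}$ if and only if $R>0$ and $R^->0$;
\item for each $j<d$, some periodic control has $\lambda_j=\lambda_{j+1}$.
\end{enumerate}
\end{lemma}
\begin{proof}
Controllability on $\PP$ implies controllability on the sphere \cite[Theorem 1]{BV}. For $r\in\R$, let $\Sigma_r$ be the system with $A$ replaced by $A-rI$. It induces the same system on the sphere. Its Lie algebra contains $\mathfrak{sl}(d,\R)$, so it is accessible in $\R^d\setminus\{0\}$.

Fix $x\ne0$. Its orbit under $\Sigma_r$ up to time $1$ contains an open set, and a point of this set can be steered to any prescribed ray. This has two consequences. First, by compactness of the sphere, all rays are reached from $x$ in bounded time. Second, the additive semigroup
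$$\Lambda_r=\{s\in\R;\ \Sigma_r\text{ steers }x\text{ to }e^sx\}$$
has interior points. It therefore contains a half-line, and equals $\R$ if it has elements of both signs.

1. Take $r=R$ and $x\ne0$ in an eigenset $D$. The set $D$ is compact and invariant under $\Sigma_R$, so $\Lambda_R$ contains a negative half-line. Thus $D$ contains a segment $[0,c]x$ with $c>0$. Since all rays are reached from $x$ in bounded time, $D$ contains a ball around $0$.

2. If $R\le0$ or $R^-\le0$, then $\oo^+(x)$ or $\oo^-(x)$ is bounded, by \eqref{growth}. If both are positive, Proposition \ref{propEigenset} applied to $\theta$ and $-\theta$ shows that $\Lambda_0$ has elements of both signs. Then $\oo^+(x)$ contains the ray through $x$, and hence every ray.

3. Suppose that $\lambda_j>\lambda_{j+1}$ for all periodic controls. For every $g=\varphi_u^t$ with $t>0$, the exterior power $\bigwedge^jg$ then has a unique eigenvalue $\mu(g)$ of largest modulus, which is simple and real. It is continuous and nonzero on the connected set $(0,\infty)\times\mathcal U$, and tends to $1$ as $t\to0$. So it is always positive.

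Fix such a $g$. Choose a basis in which $e_1,\dots,e_j$ span the invariant subspace belonging to the $j$ eigenvalues of largest modulus, and $e_{j+1},\dots,e_d$ span its invariant complement. Then $\mu(g)^{-n}\bigwedge^jg^n$ converges to the coordinate projection onto $e_1\wedge\dots\wedge e_j$. For $k\in\mathcal S$, the eigenvalues of $\mu(g)^{-n}\bigwedge^j(kg^n)$ therefore converge to $\Delta_j(k),0,\dots,0$, where $\Delta_j$ is the leading principal minor of order $j$. It follows that $\Delta_j\ge0$ on $\mathcal S$.

Take $k_0\in\intr\mathcal S$, and then $k_1\in\mathcal S$ with $k_1k_0e_1\in\R e_d$. The matrix $k_1k_0$ is interior to $\mathcal S$, and $\Delta_j(k_1k_0)=0$. This is a contradiction, because a determinant takes negative values in every neighborhood of a singular matrix.
\end{proof}

\begin{theorem}
\label{mainTheorem}
Let $d\ge2$, $m\ge1$, and let $U\subset\R^m$ be compact and convex with $0\in\intr U$. Let $\mathcal G$ be the set of full tuples for which $\ww\Sigma$ is controllable or has a trapping region. Then $\mathcal G$ is open and has full Lebesgue measure in $\Theta$. For $\theta\in\mathcal G$ the following are equivalent:
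\begin{itemize}
\item[{\rm(a)}] $\Sigma$ is controllable in $\R^d\setminus\{0\}$;
\item[{\rm(b)}] $R>0$, $R^->0$, and some eigenset of $\Sigma$ is a neighborhood of $0$;
\item[{\rm(c)}] $\sup\lambda_1>0>\inf\lambda_d$, and $\inf(\lambda_j-\lambda_{j+1})=0$ for $j=1,\dots,d-1$.
\end{itemize}
Moreover, for almost every $\theta$, and for every regular $\theta$ if $m\ge2$, there is at most one $\rho>0$ with $\theta^\rho\notin\mathcal G$.
\end{theorem}
\begin{proof}
The set $\mathcal G$ is open by Lemma \ref{lemOpen}. Let $\theta$ be a full tuple that satisfies the conclusion of Theorem \ref{chainTheorem}. If $l\ge2$, there is a trapping region. If $l=1$, some control set $C$ is dense in $\PP$. For any $p,q\in\PP$, the interiors of $\ww\oo^+(p)$ and $\ww\oo^-(q)$ then meet $C$, so $p$ can be steered to $q$. In both cases $\theta\in\mathcal G$. Thus $\mathcal G$ has full measure.

Let $\theta\in\mathcal G$. If $l\ge2$, then (a) fails, and so do (b) and (c) by Lemma \ref{lemSeparated}. If $\ww\Sigma$ is controllable, Lemma \ref{lemControllable} and \eqref{floquet} show that each of the three conditions is equivalent to $\min(R,R^-)>0$.

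Finally, let $\theta$ be full. A trapping region persists when $\rho$ decreases, and controllability persists when $\rho$ increases. So $\{\rho>0;\ \theta^\rho\notin\mathcal G\}$ is an interval. It is null for almost every $\theta$, by Fubini's theorem. It is countable if $m\ge2$ and $\theta$ is regular, by Theorem \ref{chainTheorem}. In either case it has at most one point.
\end{proof}

Even when $\ww\Sigma$ is not controllable, any one eigenset almost always determines the invariant control set.

\begin{corollary}
For almost every $\theta$, the directions of the nonzero points of any eigenset form a dense subset of the invariant control set in $\PP$.
\end{corollary}
\begin{proof}
The closure of this set of directions is invariant, so it contains the invariant control set $C$. It lies in $E_1$ by Lemma \ref{lemSeparated}, and Theorem \ref{chainTheorem} gives $E_1=C$.
\end{proof}

\begin{corollary}
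\label{algorithm}
Suppose that $U$ is a polytope with rational vertices. There are an open set $\mathcal G'\subset\Theta$ of full measure and an algorithm, taking a rational tuple $\theta$ as input, with these properties. It halts whenever $\theta\in\mathcal G'$, and whenever it halts it reports correctly whether $\Sigma$ is controllable in $\R^d\setminus\{0\}$.
\end{corollary}
\begin{proof}
For a full tuple, $R>0$ if and only if some element of $\mathcal S$ has spectral radius greater than $1$. Also, $R<0$ if and only if $\max_u\Vert\varphi_u^n\Vert<1$ for some $n\in\mathbb N$. Both conditions are open, and the same holds for $R^-$ with inverse matrices. Adding $sI$ to $A$ adds $s$ to $R$ and $-s$ to $R^-$. Hence
$$\mathcal G'=\{\theta\in\mathcal G;\ R\ne0,\ R^-\ne0\}$$
is open and has full measure.

The algorithm first tests fullness by linear algebra, and gives no answer if the test fails. It then computes balls $W,W'$ as in Lemma \ref{lemOpen}, by finding rational data with invertible derivative and bounding the second derivatives. Next it runs two searches in parallel.
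\begin{itemize}
\item It looks for piecewise constant rational controls that establish \eqref{cover}, $R>0$ and $R^->0$. If it finds them, $\Sigma$ is controllable by Lemma \ref{lemControllable}.
\item It looks for a trapping region that is a finite union of rational balls, or for an integer $n$ that establishes $R<0$ or $R^-<0$. If it finds one, $\Sigma$ is not controllable.
\end{itemize}
Replacing a control by its averages on a partition of mesh $h$ changes $\varphi_u^t$ by $O(h)$ on bounded time intervals, with a computable constant. The sets of fundamental matrices can therefore be computed to any accuracy in the Hausdorff metric. Each condition sought is a strict inequality or an inclusion of a compact set in an open set, so it is confirmed at some finite accuracy if it holds. For $\theta\in\mathcal G'$, one of the two searches succeeds.
\end{proof}

We close with two examples. The first shows that fullness alone does not imply the criterion.

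\begin{example}
\label{exampleExceptional}
Let $d=m=2$, let $U$ be a triangle, and let $A(u)$ take the values $I$, $E_{12}$, $E_{21}$ at its vertices. This tuple is full. The symmetric part of $A(u)-I$ is negative semidefinite for all $u\in U$, and $A(u)-I$ vanishes at one vertex. So the closed unit disc is an eigenset, with $R=1$. The matrix $(E_{12}+E_{21})/2$ has the eigenvalue $-1/2$, so $R^->0$. The constant control with $A(u)=I$ has $\lambda_1=\lambda_2$. Thus (b) and (c) hold. But the positive quadrant is invariant, so (a) fails.
\end{example}

The second shows that for $m=1$, Theorem \ref{chainTheorem} cannot be obtained by verifying the inner pair condition.

\begin{example}
\label{exampleInner}
Let $d=3$, $U=[-1,1]$, $A={\rm diag}(0,-2,-1)$ and $B_1=E_{21}+E_{32}$. In the chart $x_1=1$ of $\PP$, with coordinates $z_1=x_2$ and $z_2=x_3-x_2^2/2$, the system $\ww\Sigma$ is
$$\dot z_1=-2z_1+u,\qquad\dot z_2=-z_2+\tfrac32z_1^2.$$
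All its vector fields point strictly into the rectangle $K=[-1,1]\times[-2,2]$.

Let $\theta$ be any tuple sufficiently close to this one. Straightening the vector field of $B_1$ gives coordinates on $K$ in which
$$\dot z_1=f(z)+u,\qquad\dot z_2=g(z),$$
with $f$ and $g$ close to the above functions in the $C^2$ norm. The rectangle is still invariant. By the implicit function theorem, there is $z^*$ near $0$ with $g(z^*)=\partial_1g(z^*)=0$. The function $g(\cdot,z_2^*)$ is convex, hence nonnegative. It follows that $K\cap\{z_2\ge z_2^*\}$ is invariant, and $z^*$ is not an interior point of $\ww\oo^+(z^*)$.

On the other hand, $z^*$ is an equilibrium for the constant control $-f(z^*)\in\frac12U$. It therefore lies in a chain control set of $\theta^{1/2}$. So the inner pair condition fails, with $\rho=1/2$ and $\rho'=1$, on a nonempty open subset of $\Theta$.
\end{example}

\end{document}
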